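\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Quantum testing of independence\\ given a hidden variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two labels are independent given a hidden variable with $r$ values exactly when their joint distribution is a mixture of $r$ product distributions. We show that, with purified quantum query access to a distribution on $[n]\times[m]$, where $m\le n$, this property can be tested at $\ell_1$-distance $\epsilon$ using
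\[
 \max\{\sqrt n,\ n^{5/12}m^{1/4}\}\cdot(\log n)^{O(\log(2r/\epsilon))}
\]
queries. For every fixed $r$ and small fixed $\epsilon$, the complexity on a square domain is $\widetilde\Theta(n^{2/3})$. The exponent $2/3$ had been attained only for ordinary independence, $r=1$, while testing by learning takes order $n$ queries. At the same cost, one can estimate typical individual probabilities and the mutual information of any distribution of rank $r$. The tester grows two trees of samples of depth $O(\log\log n)$ and estimates the probability mass that joins their leaves.
\end{abstract}

\section{Introduction}
Two dependent labels $I\in[n]$ and $J\in[m]$ may owe all of their dependence to a common cause. Suppose that a source picks a class $c\in[r]$ with probability $\pi_c$, draws $I\sim\alpha_c$ and $J\sim\alpha'_c$ independently, and reveals the labels without the class. The observed pair then has distribution
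\begin{equation}\label{eq:mixture}
 p=\sum_{c=1}^r\pi_c\,\alpha_c\times\alpha'_c .
\end{equation}
Let $\mathcal M_r$ be the set of these distributions. It consists of the probability matrices of nonnegative rank at most $r$, and $\mathcal M_1$ is the set of product distributions.

In~\cite{xiong}, Xiong showed that membership in $\mathcal M_1$ can be tested on $[n]\times[n]$ with $\widetilde O(n^{2/3})$ quantum queries at fixed accuracy. That tester compares $p$ with the product $p_I\times p_J$ of its marginals, which can be sampled by combining labels from two draws. For $r\ge2$ no such reference is available, because we cannot tell whether two draws have the same class. We ask whether a hidden class makes the test polynomially more expensive. On a square domain, it does not.

\subsection{Main results}
We use the access model of Gily\'en and Li~\cite{gl}. Only queries are counted, and other gates and workspace are unrestricted.

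\begin{definition}[Purified quantum query access]
An oracle for $p$ is a unitary $U_p$ with
$U_p\ket0=\sum_{i,j}\sqrt{p_{ij}}\,\ket i\ket j\ket{\phi_{ij}}$
for some orthonormal states $\ket{\phi_{ij}}$. A query is a use of $U_p$ or $U_p^\dagger$, possibly controlled.
\end{definition}

Throughout, $2\le m\le n$, $n\ge4$, $r\ge1$, and $0<\epsilon\le1$. We write $\log$ for the binary logarithm and set
\[
 T=\max\{\sqrt n,\ n^{5/12}m^{1/4}\}.
\]
The notation $O^*$ hides a factor $(\log n)^{O(\log(2r/\epsilon))}$, with an absolute constant in the exponent. For fixed $r$ and $\epsilon$, this factor is polylogarithmic.

\begin{theorem}\label{thm:test}
Some quantum algorithm with $O^*(T)$ queries distinguishes, with probability at least $2/3$, the case $p\in\mathcal M_r$ from the case that $\|p-\bar p\|_1\ge\epsilon$ for all $\bar p\in\mathcal M_r$. If the row marginal $p_I$ is given, then $T$ can be replaced by $\max\{\sqrt n,(nm)^{1/3}\}$.
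\end{theorem}

The theorem makes no assumption on the marginals, the class probabilities, or the separation of the classes. We derive it from a stronger result, which gives access to individual entries of a low-rank distribution without learning its factors. Here $\rank p$ is the rank of $(p_{ij})$ over the reals.

\begin{theorem}\label{thm:recon}
Some quantum algorithm with $O^*(T)$ queries either rejects or sets up a procedure $\mathsf{Eval}$. On input $(i,j)$, this procedure makes $O^*(T)$ queries and returns a random number of magnitude $O^*(1)$. Given the setup, its runs are independent. Let $F_{ij}$ be their mean. For every $p$, both of the following hold with probability at least $9/10$ over the setup.
\begin{enumerate}
\item If $\rank p\le r$, the algorithm does not reject.
\item If the algorithm does not reject, then $\sum_{i,j}|p_{ij}-p_I(i)p_J(j)F_{ij}|\le\epsilon$.
\end{enumerate}
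\end{theorem}

\begin{corollary}\label{cor:estimate}
If $\rank p\le r$, then $\|p-p_I\times p_J\|_1$ and the mutual information of $I$ and $J$ can be estimated within $\epsilon$, with probability at least $2/3$, using $O^*(T)$ queries.
\end{corollary}

For comparison, amplitude estimation takes order $n$ queries to estimate a single probability of order $n^{-2}$. Without the rank assumption, estimating the mutual information on $[n]\times[n]$ within a small constant requires $\widetilde\Omega(n)$ queries. Indeed, the joint entropy requires that many~\cite{bkt}, and the marginal entropies cost $\widetilde O(\sqrt n)$~\cite{gl}.

\begin{theorem}\label{thm:lower}
For each fixed $r$ there are constants $m_r$ and $\epsilon_r>0$ such that, for $m_r\le m\le n$ and $\epsilon\le\epsilon_r$, testing membership in $\mathcal M_r$ with unknown marginals requires $\Omega((nm)^{1/3})$ queries. If $r\ge3$, it also requires $\widetilde\Omega(\sqrt n)$ queries.
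\end{theorem}

At small fixed accuracy, the complexity is therefore $\widetilde\Theta(n^{2/3})$ for $m=n$ and every fixed $r$. It is $\widetilde\Theta(\sqrt n)$ for fixed $r\ge3$ and $m_r\le m\le n^{1/3}$. We do not determine it for intermediate $m$, where the bounds for $r\ge3$ differ by a factor $\widetilde O(n^{1/24})$. For $r=1$, the tester of~\cite{xiong} remains better in that range and in its dependence on $\epsilon$. Table~\ref{tab:bounds} summarizes the upper bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Tester & Classes & Queries & $m=n$\\
\midrule
Xiong~\cite{xiong} & $r=1$ & $\widetilde O(\max\{\sqrt n,(nm)^{1/3}\})$ & $\widetilde O(n^{2/3})$\\[2pt]
Learning~\cite{jo} and distance estimation~\cite{bhh} & any $r$ & $O(n)$ & $O(n)$\\[2pt]
Theorem~\ref{thm:test} & any $r$ & $\widetilde O(\max\{\sqrt n,n^{5/12}m^{1/4}\})$ & $\widetilde O(n^{2/3})$\\[2pt]
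Theorem~\ref{thm:test}, $p_I$ given & any $r$ & $\widetilde O(\max\{\sqrt n,(nm)^{1/3}\})$ & $\widetilde O(n^{2/3})$\\
\bottomrule
\end{tabular}
\caption{Testing membership in $\mathcal M_r$ when $r$ and $\epsilon$ are fixed.}
\label{tab:bounds}
\end{table}

\subsection{Techniques}
View a sample $(i,j)$ as an edge of a bipartite graph, and suppose for now that $m=n$ and that the marginals are uniform. Repeated edges measure the sum of the squared singular values of $p$. This decides independence, but it cannot tell one large nontrivial singular value from many small ones. The next natural statistic counts $4$-cycles. However, finding a $4$-cycle in a list of $\Theta(n)$ random edges already costs $n^{11/15\pm o(1)}$ queries, and longer cycles of fixed length cost more~\cite{gwwz}.

We use cycles of length $O(\log\log n)$ and the unlimited supply of edges. Given $s_k$ vertices, Grover search finds $s_{k+1}$ random edges incident to them with about $s_{k+1}\sqrt{n/s_k}$ queries. For $s_k=s^{1-2^{-k}}$, every generation costs $\sqrt{ns}$, and one root grows to about $s$ leaves in $O(\log\log n)$ generations. The mass joining the leaves of two trees is about $s^2/n^2$, so estimating it costs $n/s$. The two costs equal $n^{2/3}$ at $s=n^{1/3}$. The result estimates the transition probability of a random walk between the roots.

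This walk raises each singular value to a power $O(\log\log n)$. A singular value of constant size therefore shrinks only by a polylogarithmic factor. Consequently, a few walk probabilities, from a label to randomly chosen \emph{landmarks}, determine its coordinates in all significant singular vectors. We fit a bilinear form in these probabilities. A collision statistic then certifies the fit, whether or not $p$ has low rank.

General distributions raise two further difficulties. First, a class of tiny probability can contribute a constant to the normalized collision statistic while containing no landmark. We remove such classes by checking that the estimated transition probabilities out of a label sum to nearly one. Our estimates never exceed the true probabilities in expectation, so this check controls the error in operator norm.

Second, every vertex that we extend must be weighted by its unknown marginal mass. Finding the weights of $s$ rows costs $\sqrt{ns}$. The last generation is never extended, so we let it contain $t\ge s$ rows and find their weights only inside a variable-time amplitude estimation. The total cost becomes
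\[
 \sqrt{ns}+t\sqrt{m/s}+\sqrt{nm/(st)},
\]
and balancing these terms gives $n^{5/12}m^{1/4}$.

\subsection{Related works}
Classical independence testing goes back to Batu et al.~\cite{batu}. Diakonikolas and Kane~\cite{dk} settled its sample complexity by splitting heavy labels. Huang et al.~\cite{hkkv} studied learning and testing of low-rank probability matrices, and Jain and Orlitsky~\cite{jo} learned them from $O(n)$ samples at fixed rank and accuracy. Following their learner by the quantum distance estimator of Bravyi, Harrow, and Hassidim~\cite{bhh} gives the best earlier bound that we know for $r\ge2$.

The closest work is~\cite{xiong}. From it we take the combination of marginal flattening, a collision table in the style of Brassard, H{\o}yer, and Tapp~\cite{bht}, and shared marginal lists in which frequent labels are cheap to recognize. Lemma~\ref{lem:sums} exploits the same tradeoff. Its proof uses variable-time amplitude estimation~\cite{amb,cgj} where~\cite{xiong} uses an adversary construction.

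Successive Grover searches against stored lists, with exponents that halve at each stage, appear in multicollision algorithms~\cite{hstx,lz}. Apers~\cite{apers} grows seed sets to accelerate quantum walks in graphs with neighbor queries. In that graph model, collisions of random walks test expansion~\cite{gr}, and walks compared with sampled vertices give local access to spectral embeddings~\cite{gklms}. Our landmarks follow the latter idea. The sampling argument in Lemma~\ref{lem:game} is a version of the subsampling theorem for free games~\cite{aim}.

\subsection{Organization}
Section~\ref{sec:tester} describes the reconstruction algorithm and the decision rule built on it. Section~\ref{sec:analysis} proves Theorems~\ref{thm:test} and~\ref{thm:recon} and Corollary~\ref{cor:estimate}, treating correctness first and query complexity second. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

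\section{The Mixture Tester}\label{sec:tester}
After adding columns of mass zero, we may assume $m\ge n^{1/3}$, so that $T=n^{5/12}m^{1/4}$. Put $s=T^2/n$, $t=n^{1/3}$, and $h=st$. Then
\begin{equation}\label{eq:sizes}
 1\le s\le t\le h\le m,\qquad ns=t^2m/s=nm/h=T^2 .
\end{equation}
Let $\ell$ be the least even integer with $\ell\ge2+\log\log n$. The remaining parameters are
\begin{gather*}
 \eta=\frac{\epsilon}{10^5\sqrt r},\qquad
 \beta=\frac{\eta^{4\ell+4}}{36r},\qquad
 B=\frac{10\ell^2r}{\beta^2},\qquad
 q=\Big\lceil\frac B{\beta^3}\Big\rceil,\\
 R=\frac{100r}{\eta^{4\ell+2}},\qquad M=RB^2,\qquad \tau=4M,\qquad
 \Gamma=\frac{10^9\tau^2}{\epsilon^4},\qquad \gamma=\Gamma^{-2}.
\end{gather*}
These nine numbers and their reciprocals are at most $(2r/\epsilon)^{O(\ell)}=O^*(1)$. Algorithm~\ref{algo:recon} is the algorithm of Theorem~\ref{thm:recon}. The subsections below define its steps.

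\begin{algorithm}[ht]
\small\DontPrintSemicolon
\caption{Reconstruction with a certified error}\label{algo:recon}
Flatten the marginals and fix the reference lists that define the weights $w$\;
Draw independent landmarks $i_1,\dots,i_q\sim p_I$ and $j_1,\dots,j_q\sim p_J$\;
Draw $\mathrm{Poi}(\Gamma h)$ samples from $p$, and let $E$ be the set of pairs observed\;
Compute the estimates $\widehat X_{\rm all}$ and $\widehat X$ of the sums in \eqref{eq:table}\;
\lIf{$\widehat X_{\rm all}>200r$}{\textsc{reject}}
Estimate $\E_p[g]$ within $\epsilon/16$\;
\lIf{this estimate is below $1-\epsilon/8$}{\textsc{reject}}
Form the polynomial $\widehat\Phi$ in \eqref{eq:phihat}, and choose $C$ minimizing it subject to $\|C\|_1\le R$\;
\lIf{$\widehat\Phi(C)>\epsilon^2/100$}{\textsc{reject}}
Output the procedure $\mathsf{Eval}$ with mean $F_{ij}=g_{ij}V_C(i,j)$\;
\end{algorithm}

\subsection{Flattening and weighting the labels}\label{subsec:weights}
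We flatten as in~\cite{dk,xiong}. Let $D=\lceil5h/\gamma\rceil$ and draw $N=\lceil8D\ln(2000n)\rceil$ samples. A label seen $k$ times is split into $1+\lfloor Dk/N\rfloor$ equally likely copies, chosen independently on the two axes. By the Chernoff bound, with probability at least $0.999$ every label of mass above $1/D$ is seen at least half as often as expected. All copies then have mass at most $2/D$. Add labels of mass zero so that the axes have sizes $n'=n+D=O^*(n)$ and $m'=m+D=O^*(m)$.

Splitting preserves rank. Moreover, a procedure $\mathsf{Eval}$ for the split distribution gives one for the original distribution by choosing random copies of its inputs. By the triangle inequality, the error does not increase. Within Algorithm~\ref{algo:recon} and its analysis, $p$ therefore denotes the split distribution. We write $\mu_x$ for the marginal mass of a label $x$ on either axis.

A list of independent samples can be read in superposition at $O(1)$ queries per read, regardless of its length~\cite{cmsz,xiong}. Each address has a private register. A read applies the sampling unitary to that register, adds the outcome to the response, and inverts the unitary. This is an ordinary read conjugated by the preparation of the entire list. The conjugations cancel between reads, so any algorithm behaves as it would on a list sampled in advance. All lists below are of this kind.

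Put $\gamma_0=\gamma/5$, and let $\kappa=O(\gamma^{-2}\log n')$ be a sufficiently large integer. For each axis, of size $\bar n\in\{n',m'\}$, fix a \emph{reference list} of $\lceil\kappa\bar n/\gamma_0\rceil$ samples from its marginal. Let $\nu_x$ be the position of the $\kappa$th occurrence of $x$, or the list length if there are fewer occurrences. Define
\[
 w_x=(1+\gamma_0)\kappa/\nu_x .
\]
In an infinite list, the $\kappa$th occurrence of a label with $\mu_x>0$ has position in $(1\pm\gamma_0)\kappa/\mu_x$, except with probability $2e^{-\Omega(\gamma^2\kappa)}$. Thus, with probability at least $0.999$, all labels satisfy $\mu_x\le w_x\le(1+3\gamma_0)\mu_x+2\gamma_0/\bar n$. Together with flattening, this gives
\begin{equation}\label{eq:weights}
 \mu_x\le w_x\le\gamma/h,\qquad \sum_iw_i\le1+\gamma,\qquad\sum_jw_j\le1+\gamma .
\end{equation}
From now on we fix a split and reference lists satisfying \eqref{eq:weights}. The list lengths give known lower bounds $\omega_I,\omega_J$ for the row and column weights, with $1/\omega_I=O^*(n)$ and $1/\omega_J=O^*(m)$. Weights are computed only when needed.

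Define $W_{ij}=p_{ij}/(w_iw_j)$. For a known set $E$ of pairs and a function $g$ with values in $[0,1]$, put
\[
 \Sigma_g(E)=\frac1h\sum_{z\in E}g_zW_z .
\]
Suppose that $g_z$ is the acceptance probability of a procedure with $O^*(T)$ queries. Lemma~\ref{lem:sums} will give, with $O^*(T)$ queries, an estimate satisfying
\begin{equation}\label{eq:sums}
 |\widehat\Sigma_g(E)-\Sigma_g(E)|\le\gamma\,(1+\Sigma_1(E)).
\end{equation}

\subsection{Growing trees of samples}\label{subsec:trees}
A tree with root $x$ has generations $S_0=\{x\},S_1,\dots,S_\ell$ on alternating axes. The target sizes are $s_k=s^{1-2^{-k}}$ for $k<\ell$. We set $s_\ell=t$ for a row root and $s_\ell=s$ for a column root.

Given $S_k$, let $\omega\in\{\omega_I,\omega_J\}$ be the lower bound for its axis. Take a fresh list of $\mathrm{Poi}(N_k)$ samples from $p$, where $N_k=s_{k+1}/(s_k\omega)$. Keep each entry that has a label $x'\in S_k$ with probability $\omega/w_{x'}$, using independent classical randomness attached to its address. The opposite labels of the kept entries form the set $S_{k+1}$. The tree \emph{aborts} if the list is longer than $B^2N_k$ or if more than $B^2s_{k+1}$ entries are kept.

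For a row $i$ and a column $j$, grow independent trees with last generations $S_\ell$ and $S'_\ell$. Since $\ell$ is even, these consist of rows and columns, respectively. Put $Y=\Sigma_1(S_\ell\times S'_\ell)$ and obtain $\widehat Y$ from \eqref{eq:sums}. The procedure $\mathsf{Walk}(i,j)$ returns $Z=0$ if either tree aborts, and otherwise returns
\[
 Z=\min\Big\{B,\ \max\Big\{0,\frac{\widehat Y-\gamma}{1+\gamma}\Big\}\Big\}.
\]
When neither tree aborts, \eqref{eq:sums} implies
\begin{equation}\label{eq:ZY}
 \min\{Y,B\}-2\gamma(1+Y)\le Z\le Y .
\end{equation}
Let $L_{ij}\in[0,B]$ be the mean of $Z$. We regard rows and columns as disjoint sets of labels, and we allow the two arguments of $W$, $L$, and $\mathsf{Walk}$ in either order.

\subsection{Checking labels and fitting a kernel}
The procedure $\mathsf{Check}(x)$ draws $q$ independent labels $y$ from the opposite marginal and runs $\mathsf{Walk}(x,y)$ once for each. It passes if the average output is at least $1-2\beta$. Let $\chi_x$ be its passing probability. From now on, $g_{ij}=\chi_i\chi_j$.

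For the set $E$ in Algorithm~\ref{algo:recon}, define
\begin{equation}\label{eq:table}
 X_{\rm all}=\Sigma_1(E)/\Gamma,\qquad X=\Sigma_g(E)/\Gamma .
\end{equation}
By \eqref{eq:sums}, we can estimate both within $\gamma(1+X_{\rm all})$. For a real $q\times q$ matrix $C$ with $\|C\|_1=\sum_{a,b}|C_{ab}|\le R$, let
\[
 V_C(i,j)=\sum_{a,b=1}^qC_{ab}\,L_{ij_a}L_{i_bj},\qquad\text{so that }|V_C(i,j)|\le M .
\]
The quantities $\E_p[gV_C]$ and $\E_{p_I\times p_J}[gV_C^2]$ are a linear form and a quadratic form in $C$. Each of their $q^2+q^4$ coefficients is the expectation of a product of values of $\chi$ and $L$. Multiplying independent runs of $\mathsf{Check}$ and $\mathsf{Walk}$ on a sampled pair gives an unbiased estimate in $[0,B^4]$. By Hoeffding's inequality, $O^*(1)$ runs estimate all coefficients within $\epsilon^2/(6000R^2)$, and $\E_p[g]$ within $\epsilon/16$, with probability at least $0.99$. Using the estimated forms, set
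\begin{equation}\label{eq:phihat}
 \widehat\Phi(C)=\widehat X-2\widehat\E_p[gV_C]+\widehat\E_{p_I\times p_J}[gV_C^2].
\end{equation}
Likewise, $\mathsf{Eval}(i,j)$ evaluates $\chi_i\chi_jV_C(i,j)$ with each value of $\chi$ and $L$ replaced by an independent run. Its output lies in $[-M,M]$.

\subsection{Decision rule}\label{subsec:decision}
We return to the original labels. To test membership in $\mathcal M_r$, run Algorithm~\ref{algo:recon} at accuracy $\epsilon_1=\epsilon/20$, and reject if it rejects. Put $A=r/\epsilon_1$. Let $\mathcal A$ be the set of vectors in $[0,A]^r$ whose coordinates are multiples of $\epsilon_1/(2rA)$, and define
\begin{equation}\label{eq:value}
 \Delta=\min_{\phi:[n]\to\mathcal A,\ \psi:[m]\to\mathcal A}\
 \E_{p_I\times p_J}\big|F_{ij}-\phi(i)\cdot\psi(j)\big| .
\end{equation}
Draw $O^*(1)$ rows and columns independently from the marginals, and estimate $F$ within $\epsilon_1$ at every resulting pair. Compute \eqref{eq:value} with these estimates and the empirical marginals. The tester accepts if the result is at most $5\epsilon_1$.

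\section{Analysis of the Mixture Tester}\label{sec:analysis}

\subsection{Correctness}
In this subsection, all searches succeed and all estimates satisfy \eqref{eq:sums}. Subsection~\ref{subsec:queries} accounts for their errors.

For functions on the labels, write $\ip f{f'}=\sum_xw_xf(x)f'(x)$ and $\|f\|^2=\ip ff$. Define $(Wf)(x)=\sum_yw_yW_{xy}f(y)$, where $y$ ranges over the axis opposite to $x$. This operator is self-adjoint and has nonnegative entries, and $(W\one)(x)=\mu_x/w_x\le1$. The Schur test bounds its norm by one. The kernel $K$ of $W^{2\ell+1}$ is also nonnegative, with $\sum_yw_yK_{xy}\le1$ for every $x$.

If $\rank p\le r$, the singular value decomposition gives at most $r$ values $\sigma_c\in(0,1]$ and orthonormal families $(u_c)$ and $(v_c)$ such that
\begin{equation}\label{eq:svd}
 W_{ij}=\sum_c\sigma_cu_c(i)v_c(j),\qquad
 K_{ij}=\sum_c\sigma_c^{2\ell+1}u_c(i)v_c(j),\qquad
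 \E_p[W]=\sum_{i,j}w_iw_jW_{ij}^2\le r .
\end{equation}

\emph{The trees.} We first show that $L$ lies below $K$ and, for low rank, retains almost all of its mass.

\begin{lemma}\label{lem:walk}
For every $p$ we have $0\le L_{ij}\le K_{ij}$. If $\rank p\le r$, then $\sum_{i,j}\mu_i\mu_jL_{ij}\ge1-\beta^2$.
\end{lemma}

\begin{proof}
For the analysis, continue each tree after an abort, so that $Y$ is always defined. Put $f_k(x)=\one\{x\in S_k\}/(s_kw_x)$. Given $S_k$, the numbers of kept entries with opposite label $y$ are independent Poisson variables with means
\[
 \lambda_y=s_{k+1}w_y(Wf_k)(y).
\]
Thus the labels $y$ enter $S_{k+1}$ independently, with probabilities $1-e^{-\lambda_y}\in[\lambda_y-\lambda_y^2/2,\lambda_y]$. In particular, $\E[f_{k+1}\mid S_k]\le Wf_k$ pointwise. For the two trees rooted at $i$ and $j$, we have $Y=\ip{f_\ell}{Wf'_\ell}$. Their independence gives
\[
 L_{ij}\le\E Y\le\ip{W^\ell f_0}{W^{\ell+1}f'_0}=K_{ij}.
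\]

Now assume $\rank p\le r$, and draw the roots independently from the marginals. Then $\E f_0\le1$ pointwise, and hence $\E f_k\le1$ for all $k$. We claim that every function $\varphi\ge0$ satisfies
\begin{equation}\label{eq:second}
 \E\ip{f_k}\varphi^2\le(k+1)\|\varphi\|^2 .
\end{equation}
For $k=0$, this follows from $\mu\le w$. Given $S_k$, the variable $\ip{f_{k+1}}\varphi=s_{k+1}^{-1}\sum_{y\in S_{k+1}}\varphi(y)$ has nonnegative mean at most $\ip{f_k}{W\varphi}$ and variance at most $\ip{Wf_k}{\varphi^2}/s_{k+1}$. Its second moment is therefore at most $(k+1)\|W\varphi\|^2+\|\varphi\|^2$, which proves the claim by induction. Taking $\varphi=W_{\cdot\,y}$ and summing with weights $w_y$ over one axis gives
\begin{equation}\label{eq:Wf}
 \E\|Wf_k\|^2\le(k+1)r .
\end{equation}
Applying \eqref{eq:second} with $\varphi=Wf'_\ell$ and then \eqref{eq:Wf}, we obtain $\E Y^2\le(\ell+1)^2r\le3\ell^2r$.

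Let $\zeta_k=\E\ip{f_k}\one$. This sequence is nonincreasing and starts at one. Since $\E f_k\le1$, we have $\E\ip{f_k}{\one-W\one}\le\sum_x(w_x-\mu_x)\le\gamma$, where the sum is over one axis. Also, $s_{k+1}w_y\le\gamma$ by \eqref{eq:weights}. Hence, for $k<\ell$,
\[
 \zeta_{k+1}\ge\E\ip{Wf_k}\one-\E\sum_y\frac{\lambda_y^2}{2s_{k+1}}
 \ge\zeta_k-\gamma-\frac\gamma2\E\|Wf_k\|^2\ge\zeta_k-\ell r\gamma .
\]
It follows that
\[
 \sum_i\mu_i(1-\E f_\ell(i))\le\sum_iw_i(1-\E f_\ell(i))\le1+\gamma-\zeta_\ell\le2\ell^2r\gamma,
\]
and the same holds for the column tree. Therefore
\[
 1\ge\E Y=\sum_{i,j}p_{ij}\,\E f_\ell(i)\,\E f'_\ell(j)\ge1-4\ell^2r\gamma .
\]
The expected number of kept entries in step $k$ is at most $s_{k+1}\zeta_k\le s_{k+1}$. By Markov's inequality, the probability of an abort in either tree is at most $4\ell/B^2$. Finally, \eqref{eq:ZY}, $\min\{Y,B\}\ge Y-Y^2/B$, and $\gamma\le1/B$ give
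\[
 \E Z\ge1-4\ell^2r\gamma-\frac{3\ell^2r}B-4\gamma-\frac{4\ell}B
 \ge1-\frac{10\ell^2r}B=1-\beta^2 .\qedhere
\]
\end{proof}

\emph{The checks and the landmarks.} For a function $f$ on one axis and a matrix $G$, define the seminorms
\[
 \|f\|_\chi^2=\sum_xw_x\chi_xf(x)^2,\qquad \|G\|_g^2=\sum_{i,j}w_iw_jg_{ij}G_{ij}^2 .
\]

\begin{lemma}\label{lem:fit}
Suppose $\rank p\le r$. Then $\E_p[g]\ge1-4\beta$. With probability at least $0.98$ over the landmarks, some $C^*$ satisfies $\|C^*\|_1\le R$ and $\|W-V_{C^*}\|_g\le\epsilon/500$.
\end{lemma}

\begin{proof}
Put $d_x=1-\sum_y\mu_yL_{xy}$. By Lemma~\ref{lem:walk}, $0\le d_x\le1$, and $\sum_x\mu_xd_x\le\beta^2$ on each axis. The average in $\mathsf{Check}(x)$ has mean $1-d_x$ and variance at most $B/q\le\beta^3$. Chebyshev's inequality gives $\chi_x\ge1-\beta$ if $d_x\le\beta$, and $\chi_x\le\beta$ if $d_x\ge3\beta$. Thus every label satisfies
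\begin{equation}\label{eq:check}
 1-\chi_x\le\beta+d_x/\beta,\qquad \chi_xd_x\le3\beta .
\end{equation}
Averaging the first inequality over each marginal proves $\E_p[g]\ge1-4\beta$.

Fix a term $(\sigma,u,v)$ of \eqref{eq:svd} with $\sigma\ge\eta$, and define
\[
 \tilde u(i)=\frac1{q\sigma^{2\ell+1}}\sum_{a=1}^qL_{ij_a}v(j_a),\qquad
 \tilde v(j)=\frac1{q\sigma^{2\ell+1}}\sum_{b=1}^qL_{i_bj}u(i_b).
\]
Let $e_{ij}=w_jK_{ij}-\mu_jL_{ij}$. Then $0\le e_{ij}\le w_jK_{ij}$ and $\sum_je_{ij}\le d_i$. Moreover, $\sigma^{2\ell+1}(u-\E\tilde u)(i)=\sum_je_{ij}v(j)$. By Cauchy--Schwarz and \eqref{eq:check},
\[
 \sigma^{4\ell+2}\|u-\E\tilde u\|_\chi^2
 \le\sum_iw_i\chi_id_i\sum_jw_jK_{ij}v(j)^2\le3\beta .
\]
Since the landmarks are independent and $L_{ij}^2\le BK_{ij}$,
\[
 \sigma^{4\ell+2}\,\E\|\tilde u-\E\tilde u\|_\chi^2
 \le\frac Bq\sum_{i,j}w_i\mu_jK_{ij}v(j)^2\le\beta .
\]
Hence $\E\|u-\tilde u\|_\chi^2\le4\beta\eta^{-(4\ell+2)}=\xi^2$, where $\xi=\eta/(3\sqrt r)$. The same bound holds for $\tilde v$. Expanding the difference of the products gives
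$\E\|u\otimes v-\tilde u\otimes\tilde v\|_g\le2\xi+\xi^2\le3\xi$.

The matrix $\sum_{\sigma_c\ge\eta}\sigma_c\tilde u_c\otimes\tilde v_c$ equals $V_{C^*}$ for
\[
 C^*_{ab}=q^{-2}\sum_{\sigma_c\ge\eta}\sigma_c^{-(4\ell+1)}v_c(j_a)u_c(i_b).
\]
The terms of $W$ with $\sigma_c<\eta$ together have seminorm at most $\sqrt r\,\eta$. Therefore
$\E\|W-V_{C^*}\|_g\le\sqrt r\,\eta+3r\xi=2\epsilon/10^5$.
Both $\E|v_c(j_a)|$ and $\E|u_c(i_b)|$ are at most one, so $\E\|C^*\|_1\le R/100$. Two applications of Markov's inequality finish the proof.
\end{proof}

\emph{The estimated loss.} Let $p$ be arbitrary, and write $a_+=\max\{a,0\}$. We separate the large values of $W$ by defining
\begin{gather*}
 \Phi(C)=\sum_{i,j}w_iw_jg_{ij}\big[W_{ij}\min\{W_{ij},\tau\}-2W_{ij}V_C(i,j)+V_C(i,j)^2\big],\\
 \Psi=\E_p[g\,(W-\tau)_+],\qquad X'=\frac1{\Gamma h}\sum_{z\in E}g_z(W_z-\tau)_+ .
\end{gather*}
If $W_{ij}\le\tau$, the bracket equals $(W_{ij}-V_C(i,j))^2$. Otherwise it is at least $2MW_{ij}\ge|W_{ij}-V_C(i,j)|$, because $|V_C|\le M$ and $\tau=4M$. Consequently,
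\begin{equation}\label{eq:phi}
 \Phi(C)\ge\sum_{i,j}w_iw_jg_{ij}\min\big\{|W_{ij}-V_C(i,j)|,\ |W_{ij}-V_C(i,j)|^2\big\},
 \qquad \Phi(C)+\Psi=\|W-V_C\|_g^2 .
\end{equation}

We claim that, with probability at least $0.98$, the estimate of $\E_p[g]$ has its stated accuracy and either $\widehat X_{\rm all}>200r$ or
\begin{equation}\label{eq:uniform}
 |\widehat\Phi(C)-\Phi(C)-X'|\le\epsilon^2/400\qquad\text{for all }\|C\|_1\le R .
\end{equation}
The difference has five sources, and we bound each by $\epsilon^2/2000$.
\begin{enumerate}
\item The pairs $z$ enter $E$ independently, with probabilities $1-e^{-\Gamma hp_z}$. Since $hp_z\le\gamma$, the mean of $X-X'$ is within $\Gamma\gamma\tau$ of $\E_p[g\min\{W,\tau\}]$.
\item The variance of $X-X'$ is at most $\tau^2/\Gamma$. It deviates from its mean by more than $\epsilon^2/2000$ with probability at most $0.004$.
\item If $\widehat X_{\rm all}\le200r$, then $X_{\rm all}\le400r$, and so $|\widehat X-X|\le401r\gamma$.
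\item The errors in the estimated coefficients contribute at most $(2R+R^2)\epsilon^2/(6000R^2)$, except with probability $0.01$.
\item Replacing $\mu_i\mu_j$ by $w_iw_j$ in the quadratic term contributes at most $3\gamma M^2$, by \eqref{eq:weights}.
\end{enumerate}
The choice of parameters now proves the claim.

\emph{Inputs of low rank.} Suppose $\rank p\le r$. Then $\E X_{\rm all}\le\E_p[W]\le r$ and $\E X'\le\Psi$. With probability at least $0.98$, we thus have $X_{\rm all}\le100r$ and $X'\le100\Psi$. Assume also that the claim and the conclusion of Lemma~\ref{lem:fit} hold. The first two tests of Algorithm~\ref{algo:recon} then pass. By \eqref{eq:phi} and \eqref{eq:uniform},
\[
 \widehat\Phi(C^*)\le100\big(\Phi(C^*)+\Psi\big)+\frac{\epsilon^2}{400}
 \le100\Big(\frac\epsilon{500}\Big)^2+\frac{\epsilon^2}{400}<\frac{\epsilon^2}{100},
\]
so the last test passes as well.

\emph{Arbitrary inputs.} Suppose that the claim holds and that the algorithm does not reject. Then $\E_p[1-g]\le3\epsilon/16$. Since $X'\ge0$, the chosen $C$ has $\Phi(C)\le\epsilon^2/80$. Every $a\ge0$ satisfies $a\le\epsilon/8+(8/\epsilon)\min\{a,a^2\}$, and $\sum_{i,j}w_iw_j\le2$. Thus \eqref{eq:phi} gives
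\[
 \sum_{i,j}w_iw_jg_{ij}|W_{ij}-V_C(i,j)|\le\epsilon/4+\epsilon/10 .
\]
For $F=gV_C$, we have the identity
\[
 p_{ij}-\mu_i\mu_jF_{ij}=(1-g_{ij})p_{ij}+w_iw_jg_{ij}\big(W_{ij}-V_C(i,j)\big)+(w_iw_j-\mu_i\mu_j)F_{ij}.
\]
Summing absolute values bounds the error by $3\epsilon/16+\epsilon/4+\epsilon/10+3\gamma M\le0.6\,\epsilon$. The exceptional events used for the two guarantees, including failure of \eqref{eq:weights}, have total probability below $0.07$. This proves the correctness assertions of Theorem~\ref{thm:recon}.

\emph{The decision rule.} The following lemma allows us to estimate \eqref{eq:value} from a submatrix. It is essentially known~\cite{aim}, and we include a proof for arbitrary marginals.

\begin{lemma}\label{lem:game}
Let $\mathcal A$ be finite, let $0<\alpha\le1$, and let $H(i,j,\theta,\theta')\in[0,1]$ for $\theta,\theta'\in\mathcal A$. For distributions $a$ on rows and $b$ on columns, put
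$\val(a,b)=\min_{\phi,\psi}\E_{a\times b}H(i,j,\phi(i),\psi(j))$.
Let $\hat a$ be the empirical distribution of $k$ independent samples from $a$. If $k$ is at least a sufficiently large constant times $\alpha^{-4}\ln^2(2|\mathcal A|)$, then $|\val(\hat a,b)-\val(a,b)|\le\alpha$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Keeping the optimal maps for $(a,b)$ shows that $\E\val(\hat a,b)\le\val(a,b)$. For the other direction we use Hoeffding's maximal inequality. Among $N$ averages, each of $k$ independent variables in $[0,1]$, the largest deviation from the mean has expectation at most $\sqrt{\ln(2N)/(2k)}$.

Draw auxiliary columns $y_1,\dots,y_d\sim b$ independently. For $\boldsymbol\theta\in\mathcal A^d$, let $\phi_{\boldsymbol\theta}(i)$ minimize $\sum_lH(i,y_l,\cdot,\theta_l)$. Let $(\phi,\psi)$ be optimal for $(\hat a,b)$, and take $\boldsymbol\theta=(\psi(y_l))_l$. Applying the maximal inequality at each row shows that replacing $\phi$ by $\phi_{\boldsymbol\theta}$ increases the expected cost by at most $2\sqrt{\ln(2|\mathcal A|)/(2d)}$.

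The family of all maps $\phi_{\boldsymbol\theta}$ is independent of $\hat a$. At each column, apply the maximal inequality to the $|\mathcal A|^{d+1}$ choices of $\boldsymbol\theta$ and of the value at that column. Replacing $\hat a$ by $a$ then increases the expected cost by at most $\sqrt{\ln(2|\mathcal A|^{d+1})/(2k)}$. The resulting cost is at least $\val(a,b)$. For a suitable $d=O(\alpha^{-2}\ln(2|\mathcal A|))$, we conclude that $\E\val(\hat a,b)\ge\val(a,b)-\alpha/2$. Changing one sample changes $\val(\hat a,b)$ by at most $1/k$, so McDiarmid's inequality completes the proof.
\end{proof}

Apply Lemma~\ref{lem:game} to the rows and then to the columns, after dividing the loss in \eqref{eq:value} by $M+rA^2$. Both this number and $\ln|\mathcal A|$ are $O^*(1)$. Hence $O^*(1)$ samples and runs of $\mathsf{Eval}$ estimate $\Delta$ within $2\epsilon_1$, with probability at least $0.97$.

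Assume that this estimate is accurate and that the guarantees of Theorem~\ref{thm:recon} hold. If $p$ has the form \eqref{eq:mixture}, then Algorithm~\ref{algo:recon} does not reject. Discard the classes with $\pi_c<1/A$, whose total mass is at most $\epsilon_1$. For the other classes and for labels of positive mass, take
\[
 \phi_c(i)=\alpha_c(i)/p_I(i)\le A,\qquad \psi_c(j)=\pi_c\alpha'_c(j)/p_J(j)\le1 .
\]
Rounding down to $\mathcal A$ changes each inner product by at most $\epsilon_1$. Thus $\Delta\le3\epsilon_1$, and the tester accepts.

Conversely, acceptance implies $\Delta\le7\epsilon_1$. For the optimal maps, the matrix $p_I(i)p_J(j)\,\phi(i)\cdot\psi(j)$ has nonnegative rank at most $r$ and is within $8\epsilon_1$ of $p$. Normalizing it gives a member of $\mathcal M_r$ within $16\epsilon_1<\epsilon$ of $p$. This proves the correctness assertion of Theorem~\ref{thm:test}.

\begin{proof}[Proof of Corollary~\ref{cor:estimate}]
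Put $\rho_{ij}=p_{ij}/(p_I(i)p_J(j))$, and take expectations under $p_I\times p_J$. The two quantities are $\E|\rho-1|$ and $\E[\rho\ln\rho]$. Theorem~\ref{thm:recon} bounds $\E|\rho-F|$. Averaging $\varphi$ at estimated values of $F$ therefore estimates $\E\varphi(\rho)$ for any Lipschitz function $\varphi$, which settles the first quantity.

For the second, let $A'\ge3$ and $\varphi(x)=\bar x\ln\bar x$, where $\bar x$ is the point of $[1/A',A']$ nearest to $x$. This function is $(1+\ln A')$-Lipschitz. For $x\ge0$, it differs from $x\ln x$ by at most $(1+x^2)(\ln A')/A'$. The argument for \eqref{eq:svd}, with $w=\mu$, gives $\E\rho^2\le r$. It therefore suffices to take $A'$ and the inverse accuracy in Theorem~\ref{thm:recon} polynomial in $2r/\epsilon$.
\end{proof}

\subsection{Query Complexity}\label{subsec:queries}
We use two known quantum subroutines.

\begin{fact}[See~\cite{ll}]\label{fact:scan}
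Suppose that a list is scanned from left to right, and that each entry is kept according to a rule depending on its address, its value, and the entries already kept. A scan that stops after $N$ entries and keeps $k$ of them can be simulated with $\widetilde O(\sqrt{N(k+1)})$ reads.
\end{fact}

Indeed, Grover search with doubling and bisection finds the next kept entry, at distance $d$, with $\widetilde O(\sqrt d)$ reads. Cauchy--Schwarz bounds the sum of these costs.

\begin{fact}[Variable-time amplitude estimation~{\cite[Section~3]{cgj}}]\label{fact:vtae}
Consider a quantum algorithm that may stop after intermediate measurements. Suppose that it makes a random number $Q\le Q_{\max}$ of queries and accepts with probability $P\ge P_{\min}$, where $Q_{\max}$ and $P_{\min}$ are known. Then $P$ can be estimated to relative error $\alpha$, with failure probability $\delta$, using
\[
 \alpha^{-1}\Big(Q_{\max}+\sqrt{(1+\E Q^2)/P}\Big)\operatorname{polylog}\frac{Q_{\max}}{P_{\min}\alpha\delta}
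\]
queries.
\end{fact}

To find the weights of a nonempty set $S$ on an axis of size $\bar n$, scan the reference list and keep the first $\kappa$ occurrences of each member of $S$. This costs $O^*(\sqrt{\bar n|S|})$. For a single label $x$, the scan stops at position $\nu_x$ and costs $O^*(w_x^{-1/2})$.

\begin{lemma}\label{lem:sums}
Assume \eqref{eq:weights}. Let $E$ be any known set of pairs, and let $g_z$ be the acceptance probability on input $z$ of any procedure with $O^*(T)$ queries. For every $p$, an estimate satisfying \eqref{eq:sums} can be found with bounded error using $O^*(T)$ queries.
\end{lemma}

\begin{proof}
Put $\bar\omega=\omega_I\omega_J$. By \eqref{eq:weights}, we have $\bar\omega h\le1$ and $\bar\omega nm\le4$. Consider the following algorithm. With probability $1/2$, it simply accepts with probability $\bar\omega h$. Otherwise it draws $z=(i,j)\sim p$ and rejects at once if $z\notin E$. For $z\in E$, it computes $w_i$ and $w_j$ and continues with probability $\bar\omega/(w_iw_j)$, rejecting otherwise. If it continues, it uses the given procedure and a fair coin to accept with probability $(1+g_z)/2$.

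The last stage is reached with probability $\bar\omega h\Sigma_1/2$. The acceptance probability is
\[
 P_g=\frac{\bar\omega h}4\,(2+\Sigma_1+\Sigma_g).
\]
The maximum cost is $O^*(\sqrt n+T)=O^*(T)$, and the second moment of the cost is
\[
 O^*\Big(1+\sum_{(i,j)\in E}p_{ij}\Big(\frac1{w_i}+\frac1{w_j}\Big)+\bar\omega h\Sigma_1T^2\Big).
\]
Each term of the sum equals $W_{ij}(w_i+w_j)\le2W_{ij}/h$. Also, $\bar\omega hT^2=\bar\omega nm\le4$. The second moment is therefore $O^*(1+\Sigma_1)$. Its ratio to $P_g$ is $O^*(1/(\bar\omega h))=O^*(T^2)$, however large $\Sigma_1$ is.

Use Fact~\ref{fact:vtae} to estimate $P_g$ and $P_0$ to relative error $\gamma/10$, where $P_0$ corresponds to the function $g=0$. The identity $\Sigma_g=4(P_g-P_0)/(\bar\omega h)$ gives an estimate with error at most $(\gamma/10)(4+3\Sigma_1)$, as required.
\end{proof}

\emph{The trees.} A generation that is extended has at most $B^2s$ labels. Its weights cost $O^*(\sqrt{ns})=O^*(T)$. By Fact~\ref{fact:scan}, finding the kept entries or detecting an abort costs $O^*(\sqrt{N_ks_{k+1}})$. For $k+1<\ell$, we have $s_{k+1}^2/s_k=s$, so this is again $O^*(\sqrt{ns})$. The choice of $\ell$ gives $s_{\ell-1}\ge s/2$. The last step thus costs $O^*(\sqrt{ns})$ for a column root and $O^*(t\sqrt{m/s})$ for a row root. Both are $O^*(T)$ by \eqref{eq:sizes}.

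\emph{The total cost.} Together with Lemma~\ref{lem:sums} for the function $g=1$, these bounds show that $\mathsf{Walk}$ costs $O^*(T)$. The same then holds for $\mathsf{Check}$ and $\mathsf{Eval}$. We may therefore apply Lemma~\ref{lem:sums} once more, with $g_{ij}=\chi_i\chi_j$, to obtain $\widehat X$. Flattening and drawing $E$ take $O^*(h)$ samples, and $h\le T$. We cut off the latter at $2\Gamma h$ samples, which has an effect with probability at most $1/\Gamma$. The remaining steps make $O^*(1)$ calls to the procedures above. The total is $O^*(T)$.

\emph{Errors of the subroutines.} Amplify every search and every use of Lemma~\ref{lem:sums} to error $(n/\gamma)^{-c}$ for a sufficiently large constant $c$, and stop it if it exceeds its query bound. This costs a factor $O^*(1)$. Couple each subroutine with an ideal version that replaces an invalid answer by the exact one. Each procedure makes $(n/\gamma)^{O(1)}$ calls, so it is within $(n/\gamma)^{-c+O(1)}$ of its ideal version in total variation distance.

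This also covers the calls inside Fact~\ref{fact:vtae}, whose guarantee depends only on the acceptance probability and the distribution of the cost. The resulting changes in $P_g$, in $F$, and in the success probabilities fit within the slack in the bounds above. This completes the proof of Theorem~\ref{thm:recon} and of the first assertion of Theorem~\ref{thm:test}.

\emph{A given row marginal.} If $p_I$ is known, add zero columns so that $m\ge\sqrt n$, and take $T=h=(nm)^{1/3}$, $t=n^{1/3}$, and $s=m^{1/3}$. The row weights $w_i=\mu_i+\gamma_0/n'$ satisfy \eqref{eq:weights} and cost no queries. Let $n_k=n$ if generation $k$ consists of rows, and $n_k=m$ otherwise. Use the target sizes
\[
 s_k=n_k^{1/3}\,n_0^{-2^{-k}/3}\quad(k<\ell),\qquad s_\ell=n_\ell^{1/3}.
\]
We still have $s_0=1$, $1\le s_k\le h=st\le m$, $hT^2=nm$, and $T\ge\sqrt n$. These are the only relations among the sizes used for correctness and in Lemma~\ref{lem:sums}. The weights of a generation of columns cost $O^*(m^{2/3})=O^*(T)$. Each scan costs $O^*(T)$ because $s_{k+1}^2n_k/s_k\le2T^2$. This proves the second assertion of Theorem~\ref{thm:test}.

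\section{Lower Bounds}\label{sec:lower}
We prove Theorem~\ref{thm:lower} by two reductions. In each, a sample is computed from a random seed with at most one query to a function $f$. Running the sampler coherently and retaining the seed gives purified access at constant cost.

\emph{The bound $\Omega((nm)^{1/3})$.} Distinguishing a bijection $f:[N]\to[N]$ from a two-to-one function requires $\Omega(N^{1/3})$ queries~\cite{as,kutin}. Leaving a row unused if necessary, assume that $N=nm$ is even. Identify $[N]$ with $[n]\times[m]$ by a uniformly random bijection, and let $p$ be the distribution of $f$ at a uniform input. If $f$ is a bijection, then $p$ is uniform and belongs to $\mathcal M_r$. Otherwise $p$ is uniform on a random half $S$ of the pairs.

Put $\theta=\sqrt{2/m}$. Hoeffding's inequality for sampling without replacement and a union bound show that, with probability at least $1-2(2/e^2)^{n+m}$, every rectangle $\mathcal R$ satisfies
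\begin{equation}\label{eq:disc}
 \big|\,|\mathcal R\setminus S|-|\mathcal R|/2\,\big|\le\theta nm .
\end{equation}
On this event, each marginal of $p$ is within $4\theta$ of uniform in $\ell_1$. Suppose that $\bar p=\sum_c\pi_c\alpha_c\times\alpha'_c$ belongs to $\mathcal M_r$ and satisfies $\|p-\bar p\|_1\le1/4$. Let $\mathcal G$ be the rectangle on which $\bar p_I(i)\le2/n$ and $\bar p_J(j)\le2/m$. The excluded rows have $\bar p$-mass at most $2\sum_i(\bar p_I(i)-1/n)_+\le1/4+4\theta$, and so do the excluded columns. Thus $\bar p(\mathcal G)\ge1/2-8\theta$.

On $\mathcal G$, we have $\alpha_c\le2/(n\pi_c)$ and $\alpha'_c\le2/(m\pi_c)$. By \eqref{eq:disc} and bilinearity, class $c$ contributes at most $\min\{4\theta/\pi_c,\pi_c/2\}\le\sqrt{2\theta}$ in absolute value to $\bar p(\mathcal G\setminus S)-\bar p(\mathcal G)/2$. Hence $\bar p$ has mass at least $1/4-4\theta-r\sqrt{2\theta}$ outside $S$. This mass is also at most $\|p-\bar p\|_1/2\le1/8$, a contradiction when $m$ is large in terms of $r$. So $p$ is $1/4$-far from $\mathcal M_r$ with high probability, and the bound follows.

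\emph{The bound $\widetilde\Omega(\sqrt n)$.} Let $r\ge3$, and let $k$ be the largest power of two with $k+r\le n$. Bun, Kothari, and Thaler~\cite{bkt} showed that, for some $N=\Theta(k)$, distinguishing a surjection $f:[N]\to[k]$ from a function with at most $k/2$ values requires $\widetilde\Omega(\sqrt k)$ queries. We use the rows
\[
 A_1=(1,0,1,0),\quad A_2=(1,0,0,1),\quad A_3=(0,1,1,0),\quad A_4=(0,1,0,1)
\]
of the standard matrix separating rank from nonnegative rank~\cite{cr}. They satisfy $A_1+A_4=A_2+A_3$.

Form the matrix with rows $A_1,A_2,A_3$ and $(|f^{-1}(i)|A_1+A_4)/N$ for $i\in[k]$. Take its direct sum with the identity matrix of order $r-3$. The entries have the known total $r+5+2k/N$, and dividing by it gives $p$. If $f$ is surjective, each row of the first block is a nonnegative combination of $A_1,A_2,A_3$. Thus $p\in\mathcal M_r$.

Now suppose that $f$ has at most $k/2$ values. Delete the rows indexed by its image, add together those indexed by the rest of $[k]$, and rescale the rows. This linear map has bounded $\ell_1$ operator norm and does not increase nonnegative rank. It sends $p$ to the direct sum of the identity block and the matrix with rows $A_1,\dots,A_4$. A nonnegative rank-one term can cover at most two of the eight nonzero entries of the latter matrix without covering a zero. The direct sum therefore has nonnegative rank $r+1$. The matrices of nonnegative rank at most $r$ form a closed set, so their distance from this fixed matrix is a positive constant depending only on $r$. Hence $p$ is $\epsilon_r$-far from $\mathcal M_r$ for some $\epsilon_r>0$, which completes the proof.

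\end{document}
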